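\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib}

\title{Exact surrogate regret bounds for classification with a tuned threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\maketitle

\begin{abstract}
A standard way to optimize a metric such as the $F_\beta$-measure is to learn a score with a surrogate loss and then tune its threshold. For linear-fractional metrics and strongly proper composite losses, Kot{\l}owski and Dembczy\'nski bounded the regret of this procedure by a constant times the square root of the surrogate regret. We determine the exact worst-case relation between the two regrets, for every class prior, every continuous monotone metric and every monotone loss, proper or not. It follows that the earlier bound can always be halved. For the $F_\beta$-measure, its dependence on the probability $P$ of the positive class improves from $1/P$ to the optimal $1/\sqrt{P}$, and tuning on $n$ examples costs $O(1/\sqrt{nP})$, which we show to be optimal for $F_1$. With a strictly proper loss, a distribution-free regret bound exists if and only if the metric is quasi-convex above the level of the constant classifiers. The results carry over to macro- and micro-averaged multilabel metrics.
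\end{abstract}

\section{Introduction}

When one class is rare, classifiers are usually judged by the $F_\beta$-measure, the Jaccard coefficient, the AM measure (balanced accuracy) or the Matthews correlation. Such a metric $\Psi$ is commonly optimized in two steps. One learns a score $f$ by minimizing a surrogate loss $\ell$, and then selects the threshold on $f$ that is best for $\Psi$.

Write $\Psi_f$ for the value reached in this way and $\Psi^*$ for the best value over all classifiers. The main theorem of \citet{KD} states that if $\Psi$ is linear-fractional and $\ell$ is $\lambda$-strongly proper composite, then
\begin{equation}\label{eq:KD}
\Psi^*-\Psi_f\le C\sqrt{\frac{2}{\lambda}}\sqrt{\Reg_\ell(f)},
\end{equation}
where $\Reg_\ell(f)$ is the surrogate regret. For the $F_\beta$, Jaccard and AM measures, $C$ grows like $1/P$ as the probability $P$ of the positive class tends to zero. The guarantee is therefore weakest on the problems for which these metrics are intended. Moreover, (\ref{eq:KD}) is proved with a threshold that does not depend on $f$. For that threshold the bound can be tight, but it takes no account of what tuning gains.

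We solve the underlying extremal problem. For any levels $v<u$ we compute the smallest surrogate regret compatible with $\Psi^*\ge u$ and $\Psi_f\le v$. The metric only has to be continuous and monotone, and the loss only has to be monotone. For linear-fractional metrics, the answer is a one-dimensional minimum of the information in an explicit $2\times2$ table.

This has three main consequences. First, $C$ in (\ref{eq:KD}) can always be replaced by $C/2$, and for imbalanced problems by a constant of smaller order. For example, the $F_1$-measure satisfies
\[
F^*-F_f\le\sqrt{\frac{1-F_f}{P}}\sqrt{\frac2\lambda}\sqrt{\Reg_\ell(f)},
\]
where (\ref{eq:KD}) has $2/P$ as the first factor. For the squared-error loss, this inequality is tight at all admissible values of $P$, $F_f$ and $F^*$. Second, we characterize the metrics for which the procedure has a distribution-free regret bound. They include the Matthews correlation, which is not linear-fractional. Third, we obtain the exact price of using a loss that is not proper, such as the hinge loss.

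\subsection{Related work}

Consistency of thresholded probability estimates was established by \citet{Koyejo14} and \citet{Nar14}. The bound (\ref{eq:KD}) builds on the reduction to cost-sensitive classification of \citet{Puthiya}, and \citet{NJ} carried it over to missing labels. \citet{Nar24} treat multiclass metrics in terms of the $L_1$ error of the probability estimates. \citet{Yan} and \citet{Chzhen} obtain fast rates under margin conditions. \citet{SK} cover general monotone metrics with randomized thresholds, assuming a margin condition and uniformly accurate estimates. We make no assumption on the distribution. \citet{BS}, \citet{MMZ} and \citet{MZ} design surrogates tailored to the metric, in the last two cases with guarantees relative to a hypothesis class. Those are different procedures, and we do not treat restricted classes.

For a \emph{fixed} threshold and a linear metric, optimal regret transfers are known \citep{BJM,RW09,Scott}. The closest result that allows post-processing is due to \citet{PL}. For fixed costs, they bound the regret of a recalibrated score on each of its level sets by half the standard deviation of the true class probability on that set. Our factor $1/2$ reflects the same phenomenon, although threshold tuning is in general weaker than recalibration when the calibration curve is not monotone. Plug-in bounds for the logarithmic loss that improve when the optimal error is small appear in \citet{FK}. The role of $nP$ as an effective sample size was established for the balanced risk by \citet{APS}.

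Our tools are classical. We use the representation of a loss as a mixture of cost-sensitive losses \citep{Schervish} and the comparison of experiments \citep{Blackwell,Strassen}. Optimizing over concave risk curves in this representation is how \citet{RW11} derived tight Pinsker inequalities. To our knowledge, the resulting exact bound for tuned thresholds is new.

\subsection{Outline}

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:main} contains the main theorem, its explicit forms and the analysis of tuning on a sample. The lemma behind the theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:beyond} deals with metrics that are not linear-fractional, and Section~\ref{sec:multi} with multilabel problems. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:summary} concludes.

\section{Problem setting}\label{sec:setting}

\subsection{Binary classification}

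Let $(x,y)\in X\times\{-1,1\}$ be random, with $\eta(x)=\Pr(y=1\mid x)$. We fix $P=\Pr(y=1)\in(0,1)$ and put $N=1-P$. All functions are measurable. The \emph{error pair} of a classifier $h\colon X\to\{-1,1\}$ is
\[
z(h)=(\FP,\FN)=\big(\Pr(h(x)=1,y=-1),\ \Pr(h(x)=-1,y=1)\big)\in Q:=[0,N]\times[0,P],
\]
and $\TP=P-\FN$. Let $Z$ be the closure of the set of all error pairs. A \emph{metric} is a continuous function $\Psi\colon Q\to\mathbb R$, non-increasing in both arguments. We write $\Psi(h)=\Psi(z(h))$.

The \emph{threshold classifiers} of a score $f$ predict $1$ on $\{f>\theta\}$ or on $\{f\ge\theta\}$, where $\theta\in[-\infty,\infty]$. Let $\Psi_f$ be the supremum of $\Psi$ over them. By continuity, $\Psi_f$ is unchanged if only real $\theta$ and one convention for ties are allowed. Put
\[
\Psi^*=\max_{z\in Z}\Psi(z),\qquad v_0=\max\{\Psi(N,0),\Psi(0,P)\}.
\]
Thus $v_0$ is the value of the better constant classifier, and $v_0\le\Psi_f\le\Psi^*\le\Psi(0,0)$.

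For $t\in[0,1]$, the cost-sensitive risk of $z=(z_1,z_2)$ is $r_t(z)=tz_1+(1-t)z_2$. Its infimum over the threshold classifiers of $f$ is denoted by $\rho_f(t)$. Its minimum over $Z$ is attained by thresholding $\eta$ at $t$, and equals
\[
\rho^*(t)=\Ex\min\{t(1-\eta(x)),(1-t)\eta(x)\}.
\]
Vectors are compared coordinatewise. If $K\subset\mathbb R^2$ is compact and convex, then separating $z$ from $K+\mathbb R_+^2$ shows that
\begin{equation}\label{eq:sep}
\text{some $z'\in K$ satisfies } z'\le z\quad\Longleftrightarrow\quad \min_K r_t\le r_t(z)\ \text{ for all }t\in[0,1].
\end{equation}

A metric is \emph{linear-fractional} if $\Psi(z)=(a_0+a_1z_1+a_2z_2)/(b_0+b_1z_1+b_2z_2)$ with a positive denominator. Examples are the accuracy $1-z_1-z_2$, the AM measure $1-\frac{z_1}{2N}-\frac{z_2}{2P}$, the measure
\[
F_\beta(z)=\frac{P-z_2}{D(z)},\qquad D(z)=P+(1-\kappa)(z_1-z_2),\qquad \kappa=\frac{\beta^2}{1+\beta^2},
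\]
and the Jaccard coefficient $J=F_1/(2-F_1)$. The bound (\ref{eq:KD}) assumes that the denominator is at least $\gamma>0$ for every classifier, and has $C=(\Psi^*(b_1+b_2)-a_1-a_2)/\gamma$. Under this assumption, Proposition~4 of \citet{KD} provides an $\alpha\in[0,1]$ such that
\begin{equation}\label{eq:KD4}
\Psi^*-\Psi(h)\le C\big(r_\alpha(z(h))-\rho^*(\alpha)\big)\qquad\text{for all }h.
\end{equation}

\subsection{Monotone losses}

Scores take values in an interval of the real line. A loss $\ell(y,s)\in[0,\infty)$ is \emph{monotone} if $\ell(1,\cdot)$ is non-increasing and $\ell(-1,\cdot)$ is non-decreasing on that interval. Define
\[
\risk(\eta,s)=\eta\ell(1,s)+(1-\eta)\ell(-1,s),\qquad H(\eta)=\inf_s\risk(\eta,s).
\]
The function $H$ is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. With the nonnegative measure $w=-H''$ on $(0,1)$, it has the standard representation
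\begin{equation}\label{eq:H}
H(\eta)=\eta H(1)+(1-\eta)H(0)+\int\min\{t(1-\eta),(1-t)\eta\}\,w(dt).
\end{equation}
We also use its homogeneous extension $G(a,b)=(a+b)H\big(\frac a{a+b}\big)$. This is the least loss of a constant score on a set with positive mass $a$ and negative mass $b$.

For every $\varepsilon>0$ there is a non-decreasing function $\sigma_\varepsilon$ on $[0,1]$, taking finitely many values, with
\begin{equation}\label{eq:sel}
\risk(p,\sigma_\varepsilon(p))\le H(p)+\varepsilon\qquad\text{for all }p\in[0,1].
\end{equation}
Indeed, by compactness some finite set of scores approximates $H$ within $\varepsilon$. Let $\sigma_\varepsilon(p)$ be the largest minimizer of $\risk(p,\cdot)$ in this set. It is monotone because $\risk(p,s)-\risk(p,s')$ is non-increasing in $p$ when $s>s'$. In particular, the infimum of $\Risk_\ell(f)=\Ex\,\ell(y,f(x))$ over all $f$ is $\Ex H(\eta(x))$, and the surrogate regret is
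\[
\Reg_\ell(f)=\Risk_\ell(f)-\Ex H(\eta(x)).
\]

A loss is \emph{$\lambda$-strongly proper composite} \citep{Agarwal} if its scores are parameterized by a strictly increasing link $\psi$ such that $\psi(\eta)$ minimizes $\risk(\eta,\cdot)$ and
\begin{equation}\label{eq:sp}
\risk(\eta,\psi(p))-H(\eta)\ge\tfrac\lambda2(\eta-p)^2.
\end{equation}
Such a loss is monotone. For $p<p'$, the affine function $\risk(\cdot,\psi(p'))-\risk(\cdot,\psi(p))$ is nonnegative at $p$ and nonpositive at $p'$, hence nonnegative at $0$ and nonpositive at $1$. Also, $H(\eta)+\lambda\eta^2/2$ is concave, since (\ref{eq:sp}) gives it an affine majorant touching at each interior point $p$. Table~\ref{tbl:loss} lists examples.\footnote{The squared-error loss is monotone on $[-1,1]$. Clipping a real score to this interval does not increase the loss and creates no new threshold classifiers. Lemma~\ref{lem:main} and its consequences therefore hold for unclipped scores too.}

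\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
loss & $\ell(y,s)$ & $H(\eta)$ & $w(dt)$ & $\lambda$\\
\midrule
squared-error & $(y-s)^2$ & $4\eta(1-\eta)$ & $8\,dt$ & 8\\
logistic & $\log(1+e^{-ys})$ & binary entropy & $(t(1-t))^{-1}dt$ & 4\\
exponential & $e^{-ys}$ & $2\sqrt{\eta(1-\eta)}$ & $\frac12(t(1-t))^{-3/2}dt$ & 4\\
hinge & $(1-ys)_+$ & $2\min\{\eta,1-\eta\}$ & mass $4$ at $1/2$ & not proper\\
\bottomrule
\end{tabular}
\caption{Four monotone losses.}\label{tbl:loss}
\end{table}

\section{Main result}\label{sec:main}

To say that tuning fails is to say that all threshold classifiers of $f$ have error pairs in some set of bad outcomes. Let $S\subset Q$ be compact and contain $(N,0)$ and $(0,P)$. For $z\in Q$ define
\[
\rho_S(t)=\min_S r_t,\qquad I(S,z)=\int\big(\rho_S(t)-r_t(z)\big)_+\,w(dt).
\]
The integrand is at most $\min\{tN,(1-t)P\}$, which is integrable by (\ref{eq:H}). Hence $I(S,\cdot)$ is finite, continuous, convex and non-increasing. It is exactly the surrogate cost of being confined to $S$ when $z$ is attainable.

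\begin{lemma}\label{lem:main}
Let $\ell$ be a monotone loss and let $S$ be as above.
\begin{enumerate}
\item[(i)] If all threshold classifiers of $f$ have error pairs in $S$, then $\Reg_\ell(f)\ge I(S,z)$ for every $z\in Z$.
\item[(ii)] For every $z\in Q$ and $\varepsilon>0$, there are a distribution with prior $P$ and a score $f$ such that all threshold classifiers of $f$ have error pairs in $S$, some $z'\in Z$ satisfies $z'\le z$, and $\Reg_\ell(f)\le I(S,z)+\varepsilon$. In addition, every classifier $h$ that depends on $x$ only through $f(x)$, even a randomized one, has $r_t(z(h))\ge\rho_S(t)$ for all $t$.
\end{enumerate}
\end{lemma}

We defer the proof to Section~\ref{sec:proof} and first evaluate $I$ for a half-plane. For $0<A\le P$ and $0<B\le N$, let $S_{A,B}=\{z\in Q: z_1/B+z_2/A\ge1\}$. Then for $z\in Q\setminus S_{A,B}$,
\begin{equation}\label{eq:table}
I(S_{A,B},z)=G(A,B)-G(A-z_2,z_1)-G(z_2,B-z_1).
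\end{equation}
To see this, put $g_t(a,b)=\min\{(1-t)a,tb\}$, so that $\rho_{S_{A,B}}(t)=g_t(A,B)$. The sum $g_t(A-z_2,z_1)+g_t(z_2,B-z_1)$ is the minimum of $r_t$ over the four points $(0,A)$, $(B,0)$, $z$ and $(B-z_1,A-z_2)$. The last point lies in $S_{A,B}$, so the sum equals $\min\{g_t(A,B),r_t(z)\}$. Subtracting it from $g_t(A,B)$ and integrating gives (\ref{eq:table}), because the linear terms of (\ref{eq:H}) cancel.

The right-hand side of (\ref{eq:table}) is the loss saved by splitting a set of class masses $(A,B)$ into two parts with errors $z$. For the logistic loss, it is $A+B$ times the mutual information of the resulting $2\times2$ table.

Applying the lemma to the sublevel sets $S_v=\{z\in Q:\Psi(z)\le v\}$ gives our main theorem.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a metric, $\ell$ a monotone loss, and $v_0\le v<u\le\Psi(0,0)$. Then
\begin{equation}\label{eq:main}
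\inf\big\{\Reg_\ell(f):\ \Psi^*\ge u,\ \Psi_f\le v\big\}\;=\;\Gamma(u,v):=\min_{z\in Q:\ \Psi(z)=u}I(S_v,z),
\end{equation}
where the infimum runs over all distributions with prior $P$ and all scores. In particular, whenever $\Psi_f<\Psi^*$,
\[
\Gamma(\Psi^*,\Psi_f)\le\Reg_\ell(f).
\]
If $\Psi$ is linear-fractional, then $I(S_v,z)$ is given by (\ref{eq:table}) with
\[
A=\frac{a_0-vb_0}{vb_2-a_2},\qquad B=\frac{a_0-vb_0}{vb_1-a_1}.
\]
\end{theorem}

\begin{proof}
The set $S_v$ is compact and contains $(N,0)$ and $(0,P)$. Suppose that $\Psi_f\le v$ and that $z\in Z$ has $\Psi(z)\ge u$. Lemma~\ref{lem:main}(i) gives $\Reg_\ell(f)\ge I(S_v,z)$. Moving $z$ towards $(N,P)$ until $\Psi(z)=u$ does not increase $I$, so $\Reg_\ell(f)\ge\Gamma(u,v)$. Conversely, Lemma~\ref{lem:main}(ii), applied to a minimizer $z$ in (\ref{eq:main}), gives $\Psi_f\le v$, $\Psi^*\ge u$ and $\Reg_\ell(f)\le\Gamma(u,v)+\varepsilon$.

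For a linear-fractional metric, $S_v$ is defined by $(vb_1-a_1)z_1+(vb_2-a_2)z_2\ge a_0-vb_0$. The right-hand side is positive because $(0,0)\notin S_v$. Since $(N,0)$ and $(0,P)$ lie in $S_v$, we get $0<B\le N$, $0<A\le P$ and $S_v=S_{A,B}$.
\end{proof}

When $S_v$ is convex, as it is for linear-fractional metrics, the last sentence of Lemma~\ref{lem:main} and (\ref{eq:sep}) show more. No post-processing of the extremal score reaches a value above $v$. In the worst case, then, nothing that can be done with $f$ improves on tuning its threshold.

Accuracy gives a first illustration. Suppose that $H(\eta)=H(1-\eta)$ and put $\varphi(d)=H(\frac12)-H(\frac{1+d}2)$. For convex calibrated margin losses and the threshold $0$, the optimal bound on the accuracy regret $d$ is $\varphi(d)\le\Reg_\ell(f)$ \citep{BJM}. Now let $d=u-v$ and $E=1-v\le\frac12$. Then $A=B=E$, and by convexity and symmetry the minimum in (\ref{eq:main}) is attained at $z_1=z_2$. Hence
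\[
\Gamma(u,v)=2E\,\varphi(d/E)\ge\varphi(2d).
\]
Tuning thus halves the classical bound, and gains more when the error $E$ is small. The next result gives similar statements for other metrics.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
metric & $C$ in (\ref{eq:KD}) & new constant $C'$\\
\midrule
Accuracy & $2$ & $\sqrt{2E}$\\[2mm]
$F_\beta$-measure & $\dfrac{1+\beta^2}{\beta^2P}$ & $\dfrac{1+\beta^2}{2\beta}\sqrt{\dfrac EP}$\\[4mm]
Jaccard coefficient & $\dfrac{1+J^*}{P}$ & $\dfrac{1+J^*}{2}\sqrt{\dfrac{1-J_f^2}{P}}$\\[4mm]
AM measure (logistic loss) & $\dfrac1{2PN}$ & $\sqrt{\dfrac{E}{2PN}}$\\[3mm]
\bottomrule
\end{tabular}
\caption{The constants of \citet{KD} and of Corollary~\ref{cor:explicit}. Here $E=1-\Psi_f\le1$.}\label{tbl:const}
\end{table}

\begin{corollary}\label{cor:explicit}
Let $\ell$ be $\lambda$-strongly proper composite. Under the assumptions of (\ref{eq:KD}), that bound holds with $C/2$ in place of $C$. In the cases listed in Table~\ref{tbl:const}, it holds with $C'$ in place of $C$.
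\end{corollary}

\begin{proof}
Put $m=A+B\le1$, $\alpha=A/m$ and $R=AB/m$, so that $S_{A,B}=\{z\in Q:r_\alpha(z)\ge R\}$. For $z\notin S_{A,B}$ let
\[
\Delta=R-r_\alpha(z),\qquad m_1=A-z_2+z_1,\qquad m_2=z_2+B-z_1.
\]
These three numbers are positive, and $m_1+m_2=m$. By (\ref{eq:table}) and the strong concavity of $H$,
\begin{equation}\label{eq:quad}
I(S_{A,B},z)=mH(\alpha)-m_1H\Big(\alpha+\frac\Delta{m_1}\Big)-m_2H\Big(\alpha-\frac\Delta{m_2}\Big)\ge\frac{\lambda m\Delta^2}{2m_1m_2}\ge\frac{2\lambda\Delta^2}m.
\end{equation}
We claim that
\begin{equation}\label{eq:cost}
\rho_f(\alpha)-\rho^*(\alpha)\le\sqrt{\Reg_\ell(f)/(2\lambda)}\qquad\text{for all }\alpha\in[0,1].
\end{equation}
If the left-hand side is positive, then $0<\rho_f(\alpha)\le\min\{\alpha N,(1-\alpha)P\}$. Take $R=\rho_f(\alpha)$, $A=R/(1-\alpha)$, $B=R/\alpha$, and let $z$ minimize $r_\alpha$ on $Z$. Lemma~\ref{lem:main}(i) and (\ref{eq:quad}) give (\ref{eq:cost}). Together with (\ref{eq:KD4}), this proves the first assertion.

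For the table, let $v=\Psi_f<u=\Psi^*$, $d=u-v$ and $\Psi(z)=u$. By Theorem~\ref{thm:main} it suffices to bound $I=I(S_v,z)$ from below.

\emph{Accuracy.} Here $m=2E$ and $\Delta=d/2$, so $I\ge\lambda d^2/(4E)$.

\emph{$F_\beta$-measure.} With $\alpha=(1-\kappa)v$ we have the identity $(F_\beta(z)-v)D(z)=PE-r_\alpha(z)$. Thus $R=PE$, $m=PE/(\alpha(1-\alpha))$ and $\Delta=dD(z)$. The values of $D$ at $(0,A)$ and $(B,0)$ are $D_A=\kappa P/(1-\alpha)$ and $D_B=P/v$. Since $D(z)=D_A+(1-\kappa)m_1=D_B-(1-\kappa)m_2$,
\begin{equation}\label{eq:amgm}
D(z)^2=\frac{(m_2D_A+m_1D_B)^2}{m^2}\ge\frac{4m_1m_2D_AD_B}{m^2}.
\end{equation}
The first inequality in (\ref{eq:quad}) now yields
\begin{equation}\label{eq:F}
I\ge\frac{2\lambda d^2D_AD_B}{m}=\frac{2\lambda\kappa(1-\kappa)Pd^2}{E}.
\end{equation}

\emph{Jaccard coefficient.} Substitute $F_1=2J/(1+J)$ in (\ref{eq:F}).

\emph{AM measure.} Here $A=2PE$, $B=2NE$ and $\alpha=P$. Put $\pi_1=1-z_2/A$, $\pi_0=z_1/B$ and $\pi=P\pi_1+N\pi_0$, so that $\pi_1-\pi_0=d/E$. The symmetry of mutual information and Pinsker's inequality for Bernoulli laws give
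\[
I=A\,\KL(\pi_1\|\pi)+B\,\KL(\pi_0\|\pi)\ge2(AN^2+BP^2)\frac{d^2}{E^2}=\frac{4PNd^2}{E}.\qedhere
\]
\end{proof}

No monotone loss does better than $1/\sqrt P$ for the $F_\beta$-measure. Fix $0<v<u\le 1$ and let $P$ be so small that $v_0\le v$. Then $A$, $B$ and the segment $\{F_\beta=u\}$ are proportional to $P$. Since $G$ is homogeneous, $\Gamma(u,v)$ is proportional to $P$ as well. By (\ref{eq:main}), any bound of the form $c(P)\sqrt{\Reg_\ell(f)}$ must have $c(P)=\Omega(1/\sqrt P)$.

In practice the threshold is chosen on a validation sample of $n$ independent examples. For the $F_\beta$-measure, Theorem~3 of \citet{KD} charges an extra term of order $P^{-1}\sqrt{(\log n)/n}$ for this step. That term would cancel much of the gain above, so we improve it too. Write $F=F_\beta$, and note that
\[
F=\frac T{T+V},\qquad T=\TP,\qquad V=\kappa\FN+(1-\kappa)\FP,\qquad T+V=D\ge\kappa P.
\]
Let $\widehat F$ be the same ratio formed from empirical frequencies, with $0/0=0$. Computing it does not require knowing $P$.

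\begin{theorem}\label{thm:val}
Let $\ell$ be $\lambda$-strongly proper composite, fix $f$, and let $\widehat h$ maximize $\widehat F$ among the threshold classifiers of $f$. Put $E=1-F_f$ and $\xi=\log(12/\delta)/(\kappa nP)$. With probability at least $1-\delta$,
\[
F^*-F(\widehat h)\le\frac{1+\beta^2}{\beta}\sqrt{\frac{E\,\Reg_\ell(f)}{2\lambda P}}+23\sqrt{E\xi}+64\xi.
\]
Conversely, let $\beta=1$, $P\le1/4$, $n\ge1/P$ and $\varepsilon>0$. There are a score $f$ and two distributions with prior $P$ and $\Reg_\ell(f)\le\varepsilon$ with the following property. Every rule that maps the sample to a classifier has, under one of them, regret at least $1/(72\sqrt{nP})$ with probability at least $0.3$.
\end{theorem}

\begin{proof}
Let $L=\log(12/\delta)$ and fix $a\in(0,1/8]$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $K_j(\tau)=\#\{i\le j:U_i\le\tau\}$. If $M$ is an independent Poisson variable of mean $n$, then $K_M$ is a Poisson process. Hence $\exp(\pm aK_M(\tau)-n\tau(e^{\pm a}-1))$ are martingales of mean one. We have $e^a-1\le a+a^2$ and $1-e^{-a}\ge a-a^2$. By the maximal inequality, each of the events
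\[
\{\exists\tau: K_M(\tau)>(1+a)n\tau+L/a\},\qquad\{\exists\tau: K_M(\tau)<(1-a)n\tau-L/a\}
\]
has probability at most $e^{-L}$. These events are monotone in $M$, and both $\Pr(M\ge n)$ and $\Pr(M\le n)$ are at least $1/2$. Replacing $M$ by $n$ therefore at most doubles their probabilities. (This is the usual Poissonization argument; see \citealp{MU}.)

As the threshold varies, the events defining $\TP$ are nested, and the same holds for $\FP$ and $\FN$. Apply the quantile transform to each of the three families. With probability at least $1-12e^{-L}=1-\delta$, all threshold classifiers satisfy
\[
|\widehat T-T|\le aT+b,\qquad|\widehat V-V|\le aV+b,\qquad\text{where }b=L/(na).
\]
We show that on this event
\begin{equation}\label{eq:tune}
F_f-F(\widehat h)\le16aE+8\xi/a.
\end{equation}
This is trivial unless $\xi/a\le1/8$. In that case $b/D\le\xi/a\le1/8$, so $\widehat D:=\widehat T+\widehat V\ge D/2$, and
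\[
|\widehat F-F|=\frac{|\widehat TV-T\widehat V|}{D\widehat D}\le\frac{2aTV+bD}{D^2/2}\le4a(1-F)+\frac{2\xi}a.
\]
Since $\widehat h$ maximizes $\widehat F$, we get $(1-4a)(1-F(\widehat h))\le(1+4a)E+4\xi/a$, which implies (\ref{eq:tune}). If $E\ge32\xi$, take $a=\sqrt{\xi/(2E)}$ to obtain $16\sqrt{2E\xi}$. Otherwise take $a=1/8$ to obtain $2E+64\xi\le2\sqrt{32E\xi}+64\xi$. Adding the bound of Corollary~\ref{cor:explicit} proves the first part.

For the second part, let $\epsilon_n=1/(8\sqrt{nP})$ and $\nu=\pm\epsilon_n$. Take three points with $\eta=1,\frac13,0$ and with masses $P(1-\nu)/2$, $3P(1+\nu)/2$ and $1-2P-P\nu$. Let $f=\sigma_\varepsilon(\eta)$. The best $F_1$-measure is $2/(3+\nu)$ if the middle point is labeled positive, and $2(1-\nu)/(3-\nu)$ otherwise. The difference is $2\nu(1+\nu)/(9-\nu^2)$. So a classifier whose label at the middle point differs from the sign of $\nu$ has regret at least $\epsilon_n/9$.

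The three points contribute at most $(2+7+2)P\epsilon_n^2$ to the $\chi^2$-divergence between the two distributions. The Kullback--Leibler divergence between the laws of the samples is thus at most $11nP\epsilon_n^2<1/4$. By Pinsker's inequality their total variation distance is below $0.4$. Any rule therefore misses the sign of $\nu$ with probability at least $0.3$ under one of them.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{sec:proof}

We use two propositions. The first shows that the surrogate regret dominates a weighted integral of the cost-sensitive regrets that remain after tuning. For proper losses it follows from the representation of \citet{Schervish}, and we give an argument that covers all monotone losses. The second realizes any two ordered risk curves on a common distribution.

\begin{proposition}\label{prop:lower}
For every monotone loss, distribution and score, $\Reg_\ell(f)\ge\int(\rho_f(t)-\rho^*(t))\,w(dt)$.
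\end{proposition}

\begin{proof}
Subtracting $H(1)$ from $\ell(1,\cdot)$ and $H(0)$ from $\ell(-1,\cdot)$ keeps the loss nonnegative and changes neither the regret nor $w$. So assume $H(0)=H(1)=0$. By (\ref{eq:H}), $\Ex H(\eta(x))=\int\rho^*\,dw<\infty$. It remains to show that $\Risk_\ell(f)\ge\int\rho_f\,dw$.

Let $W(t)=\int_{(0,t]}\tau\,w(d\tau)$. This function is finite and right-continuous on $(0,1)$, and $W(0+)=0$. Given a score value $s$, put
\[
a=\ell(-1,s),\qquad p=\inf\big(\{t\in(0,1):W(t)\ge a\}\cup\{1\}\big).
\]
Define $k_s(t)=1$ for $t<p$ and $k_s(t)=0$ for $t>p$. If $0<p<1$, then $W(p-)\le a\le W(p)$. In this case set $k_s(p)=(a-W(p-))/(W(p)-W(p-))$ if $w$ has an atom at $p$, and $k_s(p)=0$ otherwise. For each $t$, the value $k_s(t)\in[0,1]$ is non-decreasing in $a$, hence in $s$. We claim that
\begin{equation}\label{eq:dom}
a':=\int t\,k_s(t)\,w(dt)\le\ell(-1,s),\qquad b':=\int(1-t)(1-k_s(t))\,w(dt)\le\ell(1,s).
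\end{equation}
There are three cases.
\begin{itemize}
\item If $p=1$, then $a'=W(1-)\le a$ and $b'=0$.
\item If $0<p<1$, then $a'=a$. By (\ref{eq:H}), $(1-p)a'+pb'=H(p)\le(1-p)a+p\,\ell(1,s)$, so $b'\le\ell(1,s)$.
\item If $p=0$, then $a=a'=0$. For every $\eta\in(0,1)$ we have $\ell(1,s)\ge H(\eta)/\eta\ge\int_{(\eta,1)}(1-t)\,w(dt)$. Let $\eta\downarrow0$.
\end{itemize}
By (\ref{eq:dom}) and Tonelli's theorem,
\[
\Risk_\ell(f)\ge\int\Ex\Big[t(1-\eta(x))\,k_{f(x)}(t)+(1-t)\,\eta(x)\big(1-k_{f(x)}(t)\big)\Big]\,w(dt).
\]
Fix $t$, and for $\zeta\in(0,1)$ let $h_\zeta$ predict $1$ when $k_{f(x)}(t)>\zeta$. By monotonicity in $s$, each $h_\zeta$ is a threshold classifier of $f$. The expectation above equals $\int_0^1r_t(z(h_\zeta))\,d\zeta$, which is at least $\rho_f(t)$.
\end{proof}

Call $\rho$ a \emph{risk curve} if it is continuous and concave on $[0,1]$ and $0\le\rho(t)\le\min\{tN,(1-t)P\}$.

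\begin{proposition}\label{prop:couple}
If $\rho_2\le\rho_1$ are risk curves, then there are random variables $p,q\in[0,1]$ of mean $P$ such that $\Ex[q\mid p]=p$ and, for all $t\in[0,1]$,
\[
\Ex\min\{t(1-p),(1-t)p\}=\rho_1(t),\qquad\Ex\min\{t(1-q),(1-t)q\}=\rho_2(t).
\]
\end{proposition}

\begin{proof}
The function $U(t)=(1-t)P-\rho_1(t)$ is convex, with $U(0)=P$, $U(1)=0$ and $U(t)\ge(P-t)_+$. Its slopes therefore lie in $[-1,0]$. Setting $\Pr(p>t)=-U'(t+)$ for $t\in[0,1)$ defines a law on $[0,1]$ with $\Ex(p-t)_+=U(t)$, and hence with mean $P$. The required identity follows from $\min\{t(1-p),(1-t)p\}=(1-t)p-(p-t)_+$. Define the law of $q$ from $\rho_2$ in the same way.

The two laws have equal means, and $\Ex(p-t)_+\le\Ex(q-t)_+$ for all $t$. By the martingale coupling theorem \citep{Blackwell,Strassen}, any two laws on $[0,1]$ with these properties have a coupling with $\Ex[q\mid p]=p$.
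\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
(i) We have $\rho_f\ge\rho_S$, $\rho_f\ge\rho^*$ and $\rho^*(t)\le r_t(z)$. Hence $\rho_f(t)-\rho^*(t)\ge(\rho_S(t)-r_t(z))_+$, and Proposition~\ref{prop:lower} applies.

(ii) Apply Proposition~\ref{prop:couple} to $\rho_1=\rho_S$ and $\rho_2(t)=\min\{\rho_S(t),r_t(z)\}$. Let $\zeta$ be uniform on $[0,1]$ and independent of $(p,q)$. Define
\[
x=(p,q,\zeta),\qquad\eta(x)=q,\qquad f(x)=\sigma_\varepsilon(p).
\]
Then the prior is $P$, $\Pr(y=1\mid p)=p$, and $\rho^*=\rho_2$. By (\ref{eq:sel}) and (\ref{eq:H}),
\[
\Reg_\ell(f)\le\Ex H(p)+\varepsilon-\Ex H(q)=\int(\rho_1-\rho_2)\,dw+\varepsilon=I(S,z)+\varepsilon.
\]

Consider the classifiers that predict $1$ when $\zeta<g(p,q)$, for some $g$ with values in $[0,1]$. Their error pairs form a convex set. On its closure, the minimum of $r_t$ is $\rho_2(t)\le r_t(z)$. By (\ref{eq:sep}), some $z'\in Z$ satisfies $z'\le z$.

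Since $\Pr(y=1\mid p)=p$, every classifier based on $p$, randomized or not, has $r_\tau\ge\rho_S(\tau)$ for all $\tau$. This proves the last sentence of the lemma.

It remains to place the threshold classifiers in $S$. Let $z^t$ be the error pair of predicting $1$ on $\{p>t\}$. The affine function $\tau\mapsto r_\tau(z^t)$ lies above $\rho_S$ and touches it at $t$. The same is true of $\tau\mapsto r_\tau(z'')$, where $z''$ minimizes $r_t$ on $S$. If $\rho_S$ is differentiable at $t\in(0,1)$, the two affine functions coincide, so $z^t=z''\in S$. Such $t$ are dense and $S$ is closed. Taking one-sided limits, we see that the classifiers given by $\{p>t\}$ with $t\in[0,1)$, and by $\{p\ge t\}$ with $t\in(0,1]$, have error pairs in $S$. So do the two constant classifiers. As $\sigma_\varepsilon$ is non-decreasing, this list contains all threshold classifiers of $f$.
\end{proof}

\section{Beyond linear-fractional metrics}\label{sec:beyond}

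Because Theorem~\ref{thm:main} is an equality, it also decides when a regret bound exists. Say that $(\Psi,\ell)$ \emph{admits a regret bound} if $\Reg_\ell(f)\to0$ implies $\Psi^*-\Psi_f\to0$ along every sequence of scores and distributions with prior $P$.

\begin{corollary}\label{cor:iff}
Suppose that $H$ is strictly concave, as it is for strictly proper losses. Then $(\Psi,\ell)$ admits a regret bound if and only if $S_v$ is convex for every $v\ge v_0$.
\end{corollary}

\begin{proof}
If $S_v$ is not convex, take $z\notin S_v$ in its convex hull and put $u=\Psi(z)>v$. Then $r_t(z)\ge\rho_{S_v}(t)$ for all $t$, so $\Gamma(u,v)=0$. By (\ref{eq:main}) there is no bound.

Conversely, suppose there is no bound. Passing to a subsequence, we find $v_0\le v<u$ with $\Psi_f\le v$, $\Psi^*\ge u$ and $\Reg_\ell(f)\to0$. Hence $I(S_v,z)=0$ for some $z$ with $\Psi(z)=u$. The measure $w$ charges every open interval, so $\rho_{S_v}(t)\le r_t(z)$ for all $t$ by continuity. If $S_v$ were convex, (\ref{eq:sep}) and the monotonicity of $\Psi$ would give $\Psi(z)\le v$, a contradiction.
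\end{proof}

Write $\mu=\TP+\FP$. The Matthews correlation $(\TP-P\mu)/\sqrt{PN\mu(1-\mu)}$ and the Fowlkes--Mallows index $\TP/\sqrt{P\mu}$, extended by continuity, satisfy the condition. For $v\ge0$, their sublevel sets are defined by an affine function being at most a concave one. The geometric mean of the true positive and true negative rates fails the condition, since $S_0$ consists of two edges of $Q$.

That metrics of the latter kind can require randomization is known \citep{SK}. With randomization, a bound holds for them too, and it needs neither a margin condition nor uniformly accurate estimates. The first part below uses the familiar device of comparing classifiers with equal rates of positive predictions \citep[see, e.g.,][]{CV}.

\begin{proposition}
Let $\ell$ be $\lambda$-strongly proper composite, let $\Psi$ be $\Lambda$-Lipschitz in the maximum norm, and put $c=\sqrt{2\Reg_\ell(f)/\lambda}$. Measure regret against the best randomized classifier. The infimum of the regret is at most $\Lambda c$ over single thresholds on $f$ with randomized ties, and at most $\Lambda c/2$ over mixtures of threshold classifiers. Neither constant can be reduced.
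\end{proposition}

\begin{proof}
Identify a randomized classifier with its probability $g(x)$ of predicting $1$. Given $g$, choose a threshold rule $g'$ with randomized ties such that $\Ex g'=\Ex g$. With $\widehat\eta=\psi^{-1}(f)$ we have $\Ex[\widehat\eta(g-g')]\le0$. Passing from $g$ to $g'$ changes both $\FP$ and $\FN$ by
\[
\Ex[\eta(g-g')]\le\Ex[(\eta-\widehat\eta)(g-g')]\le\Ex|\eta-\widehat\eta|\le c,
\]
where the last step uses (\ref{eq:sp}) and Jensen's inequality. For mixtures, (\ref{eq:cost}) gives $\rho_f(t)\le r_t(z(g)+(c/2,c/2))$ for all $t$. Apply (\ref{eq:sep}) to the closed convex hull of the error pairs of threshold classifiers. Both bounds now follow because $\Psi$ is monotone and Lipschitz.

For sharpness, take $\Psi=-\max\{\FP,\FN\}$, the squared-error loss, and two equally likely points with $\eta=\frac12\pm c$. The optimal value of $\max\{\FP,\FN\}$ is $\frac14-\frac c2$. The score $f=0$ has surrogate regret $4c^2$, and its mixtures have $\max\{\FP,\FN\}\ge\frac14$. After an arbitrarily small perturbation that orders the two points wrongly, every single threshold with randomized ties has $\max\{\FP,\FN\}\ge\frac14+\frac c2$.
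\end{proof}

\section{Multilabel classification}\label{sec:multi}

Now let there be $m$ labels $y_1,\dots,y_m$, arbitrarily dependent, with priors $P_i\in(0,1)$. Each label has a score $f_i$ with surrogate regret $\Reg^i_\ell(f_i)$.

\subsection{Macro-averaging}

The macro-averaged metric is the mean of the $m$ binary metrics, and each label has its own threshold. The regret is then the mean of the binary regrets. For a $\lambda$-strongly proper composite loss, Corollary~\ref{cor:explicit} bounds it by
\[
\sqrt{\frac2\lambda}\;\frac1m\sum_{i=1}^mC_i'\sqrt{\Reg_\ell^i(f_i)},
\]
where $C_i'$ is either $C_i/2$ or the constant of Table~\ref{tbl:const} for label $i$. For the $F_\beta$-measure, a rare label thus enters with weight of order $1/\sqrt{P_i}$ instead of $1/P_i$.

\subsection{Micro-averaging}

The micro-averaged metric is $\Psi$ evaluated at the mean of the $m$ error pairs, with prior $\bar P=\frac1m\sum_iP_i$. As in \citet{Koyejo15} and \citet{KD}, one threshold is shared by all labels. Let $\Psi_f$ and $\Psi^*$ now denote the tuned and the optimal micro-averaged values.

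\begin{theorem}
Theorem~\ref{thm:main} holds for micro-averaging, with $\bar P$ in place of $P$ and $\frac1m\sum_i\Reg_\ell^i(f_i)$ in place of $\Reg_\ell(f)$. In particular, let $k=\sum_iP_i$ be the expected number of relevant labels. For a $\lambda$-strongly proper composite loss, the micro-averaged $F_\beta$-measure satisfies
\[
F^*-F_f\le\frac{1+\beta^2}\beta\sqrt{\frac{1-F_f}{2\lambda k}\sum_{i=1}^m\Reg_\ell^i(f_i)}.
\]
\end{theorem}

\begin{proof}
Draw $i$ uniformly and independently, and consider the binary problem with input $(x,i)$, label $y_i$ and score $f_i(x)$. Its classifiers are the multilabel classifiers. Its prior, error pairs and surrogate regret are the corresponding means over labels. The bounds follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:explicit}. For equality in (\ref{eq:main}), take an extremal binary problem and make all labels and all scores identical.
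\end{proof}

If every label has surrogate regret $\varepsilon$, this bound is of order $\sqrt{m\varepsilon/k}$, while that of \citet{KD} is of order $(m/k)\sqrt\varepsilon$. The gain $\sqrt{m/k}$ is large when labels are many and sparse. Their bound involves $\sum_i\sqrt{\Reg^i_\ell(f_i)}$, so it can still be the smaller one when the regret is concentrated on a few labels.

\section{Examples}\label{sec:examples}

We evaluate $\Gamma$ in several cases. Throughout, $d=u-v$ and $E=1-v$.

\paragraph{Squared-error loss and the $F_\beta$-measure.}
For this loss the first inequality in (\ref{eq:quad}) is an equality. Equality in (\ref{eq:amgm}) requires $m_2D_A=m_1D_B$, which fixes $z_1-z_2$. At $d=0$ the corresponding point lies strictly between $(0,A)$ and $(B,0)$, so it stays in $Q$ for small $d$. Hence (\ref{eq:F}) is the exact value of $\Gamma$ for all small $d$. For $\beta=1$ the point is $z_1=z_2=P(1-u)$, which is always in $Q$. Thus for all admissible $u$ and $v$,
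\[
\Gamma(u,v)=\frac{4P(u-v)^2}{1-v}.
\]

\paragraph{Exponential loss and the AM measure.}
Here $G(a,b)=2\sqrt{ab}$. With $a=z_1/B$ and $b=z_2/A$, formula (\ref{eq:table}) becomes $2\sqrt{AB}\,\big(1-\sqrt{a(1-b)}-\sqrt{b(1-a)}\big)$, and the constraint is $a+b=1-d/E$. By the Cauchy--Schwarz inequality, the two inner roots sum to at most $\sqrt{1-d^2/E^2}$, with equality at $a=b$. Therefore
\[
\Gamma(u,v)=4\sqrt{PN}\,\Big(E-\sqrt{E^2-d^2}\Big).
\]

\paragraph{Hinge loss and the $F_1$-measure.}
Here $A=2PE/(2-v)\le B$, so $I(S_v,z)=2(A-z_1-z_2)_+$. On the segment $\{F_1=u\}$, the largest value of $z_1+z_2$ is $2P(1-u)/u$. Hence
\[
\Gamma(u,v)=4P\Big(\frac{1-v}{2-v}-\frac{1-u}u\Big)_+.
\]
An exact minimizer of the hinge risk therefore satisfies $F^*\le(2-F_f)/(3-2F_f)$, and this bound is attained in the limit of vanishing hinge regret. For instance, when $P\le1/3$, tuning can give $1/2$ while the optimum is $3/4$. This quantifies the failure of the hinge loss that \citet{KD} observed in their experiments.

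\paragraph{Logistic loss and a rare class.}
Take the $F_1$-measure with $P=0.01$, $\Reg_\ell(f)=10^{-4}$ and $F_f=0.6$. The right-hand side of (\ref{eq:KD}) is about $1.41$, which is vacuous. Corollary~\ref{cor:explicit} gives $F^*-F_f\le0.045$.

\section{Summary}\label{sec:summary}

We determined the least surrogate regret at which threshold tuning can fall short of the optimum by a given amount, for all continuous monotone metrics and all monotone losses. The formula at least halves the bound of \citet{KD}, gives the optimal dependence on the class prior for the $F_\beta$-measure, and identifies the metrics for which deterministic thresholds suffice. It applies unchanged to micro-averaging. Our analysis of tuning on a finite sample is less complete. It concerns the $F_\beta$-measure, and its lower bound matches only the order in $n$ and $P$, for $\beta=1$. An exact finite-sample version of Theorem~\ref{thm:main} remains open.

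\begin{thebibliography}{99}\small
\bibitem[Agarwal(2014)]{Agarwal} S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. \emph{JMLR}, 15, 2014.
\bibitem[Aghbalou et al.(2024)]{APS} A. Aghbalou, A. Sabourin, F. Portier. Sharp error bounds for imbalanced classification: how many examples in the minority class? \emph{AISTATS}, 2024.
\bibitem[Bao and Sugiyama(2020)]{BS} H. Bao, M. Sugiyama. Calibrated surrogate maximization of linear-fractional utility in binary classification. \emph{AISTATS}, 2020.
\bibitem[Bartlett et al.(2006)]{BJM} P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. \emph{JASA}, 101, 2006.
\bibitem[Blackwell(1953)]{Blackwell} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.
\bibitem[Chzhen(2019)]{Chzhen} E. Chzhen. Optimal rates for F-score binary classification. arXiv:1905.04039, 2019.
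\bibitem[Cl\'emen\c{c}on and Vayatis(2007)]{CV} S. Cl\'emen\c{c}on, N. Vayatis. Ranking the best instances. \emph{JMLR}, 8, 2007.
\bibitem[Foster and Krishnamurthy(2021)]{FK} D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. \emph{NeurIPS}, 2021.
\bibitem[Kot{\l}owski and Dembczy\'nski(2015)]{KD} W. Kot{\l}owski, K. Dembczy\'nski. Surrogate regret bounds for generalized classification performance metrics. arXiv:1504.07272, 2015.
\bibitem[Koyejo et al.(2014)]{Koyejo14} O. Koyejo, N. Natarajan, P. Ravikumar, I. Dhillon. Consistent binary classification with generalized performance metrics. \emph{NIPS}, 2014.
\bibitem[Koyejo et al.(2015)]{Koyejo15} O. Koyejo, N. Natarajan, P. Ravikumar, I. Dhillon. Consistent multilabel classification. \emph{NIPS}, 2015.
\bibitem[Mao et al.(2025)]{MMZ} A. Mao, M. Mohri, Y. Zhong. Principled algorithms for optimizing generalized metrics in binary classification. arXiv:2512.23133, 2025.
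\bibitem[Mitzenmacher and Upfal(2005)]{MU} M. Mitzenmacher, E. Upfal. \emph{Probability and Computing}, Chapter 5. Cambridge University Press, 2005.
\bibitem[Mohri and Zhong(2026)]{MZ} M. Mohri, Y. Zhong. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767, 2026.
\bibitem[Narasimhan et al.(2014)]{Nar14} H. Narasimhan, R. Vaish, S. Agarwal. On the statistical consistency of plug-in classifiers for non-decomposable performance measures. \emph{NIPS}, 2014.
\bibitem[Narasimhan et al.(2022)]{Nar24} H. Narasimhan, H. Ramaswamy, S. Tavker, D. Khurana, P. Netrapalli, S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695, 2022.
\bibitem[Natarajan and Jain(2016)]{NJ} N. Natarajan, P. Jain. Regret bounds for non-decomposable metrics with missing labels. \emph{NIPS}, 2016.
\bibitem[Perez-Lebel et al.(2025)]{PL} A. Perez-Lebel, G. Varoquaux, S. Koyejo, M. Doutreligne, M. Le Morvan. Decision from suboptimal classifiers: excess risk pre- and post-calibration. \emph{AISTATS}, 2025.
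\bibitem[Puthiya Parambath et al.(2014)]{Puthiya} S. Puthiya Parambath, N. Usunier, Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. \emph{NIPS}, 2014.
\bibitem[Reid and Williamson(2009)]{RW09} M. Reid, R. Williamson. Surrogate regret bounds for proper losses. \emph{ICML}, 2009.
\bibitem[Reid and Williamson(2011)]{RW11} M. Reid, R. Williamson. Information, divergence and risk for binary experiments. \emph{JMLR}, 12, 2011.
\bibitem[Schervish(1989)]{Schervish} M. Schervish. A general method for comparing probability assessors. \emph{Ann. Statist.}, 17, 1989.
\bibitem[Scott(2012)]{Scott} C. Scott. Calibrated asymmetric surrogate losses. \emph{Electron. J. Statist.}, 6, 2012.
\bibitem[Singh and Khim(2022)]{SK} S. Singh, J. Khim. Optimal binary classification beyond accuracy. \emph{NeurIPS}, 2022.
\bibitem[Strassen(1965)]{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36, 1965.
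\bibitem[Yan et al.(2018)]{Yan} B. Yan, O. Koyejo, K. Zhong, P. Ravikumar. Binary classification with Karmic, threshold-quasi-concave metrics. \emph{ICML}, 2018.
\end{thebibliography}

\end{document}
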